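# A SHORT CONVERGENCE PROOF FOR TWO DIAGONAL CONJUGATE GRADIENT LIKE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Mohammad, Sulaiman and Mamat for their diagonal Polak–Ribière–Polyak and Liu–Storey methods with Wolfe steps. The objective need only be continuously differentiable with a bounded level set, and the descent parameter must be matched to the diagonal scaling. With a positive stopping tolerance, as in the published algorithm, the theorem is equivalent to finite termination, which we prove. With zero tolerance, we prove that the smaller of two consecutive gradient norms tends to zero, and we show by a smooth example that the whole sequence of gradients need not do so.

*2020 Mathematics Subject Classification.* 65K05, 90C26, 90C52.

*Key words and phrases.* Conjugate gradient methods, diagonal scaling, Wolfe conditions, global convergence.

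## 1. Introduction

The convergence of two diagonal conjugate gradient (CG) methods is revisited in this paper. The classical Polak–Ribière–Polyak (PRP) [8, 9] and Liu–Storey (LS) [4] parameters may give ascent directions when the line search is inexact. Dong et al. [2] introduced a correction that enforces sufficient descent for any CG parameter. It rests on completing a square, as does the earlier method of Hager and Zhang [3].

Mohammad, Sulaiman and Mamat [7] combined this correction with a diagonal scaling and a restart test to obtain the DPRP and DLS methods. Their main result [7, Theorem 3.2] asserts that $\|g_k\|\to0$ under the Wolfe conditions. Its proof uses a descent lemma, a separate case analysis of the length of the direction, and the Zoutendijk condition, which needs a Lipschitz gradient. Recently, Mohammad et al. [6] followed the same route for a different family of restarted methods. We know of no other proof for the methods of [7].

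Two points in the statement of that theorem need care. First, the diagonal matrix is defined in [7] with entries $q_k^i$, while the proofs compute with $1/q_k^i$. We treat both versions. The published parameter range is right for the version used in the proofs, but must be changed for the other (Remark 2.2). Second, the algorithm has a stopping tolerance $tol>0$, and the meaning of the theorem depends on whether it is kept. If it is kept, we prove the theorem in full. If $tol=0$, the assertion $\|g_k\|\to0$ is false, and we prove a weaker one.

Under the parameter condition (4) below, the contributions are as follows:

- Deriving descent and boundedness of the directions, for both methods, from a single identity.
- Proving global convergence with Wolfe steps for a $C^1$ function with a bounded level set, without the Zoutendijk condition or a Lipschitz gradient.
- Showing that $\|g_k\|\to0$ can fail when $tol=0$, even for a $C^\infty$ function and strong Wolfe steps.
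- Recovering $\|g_k\|\to0$ for convex functions, for a modified restart test, and for bounded runs with the Armijo-type search.

The compactness argument that replaces the Zoutendijk condition is classical; see Wolfe [11] and the treatment of gradient related directions in [1, Section 1.2]. The linear rate in [7, Section 4] is not considered here.

Section 2 describes the methods and proves the identity. Section 3 contains the convergence results, and Section 4 the counterexample. The proof of the main theorem consists of Lemma 2.1 and Theorem 3.1 alone. We write $\|\cdot\|$ for the Euclidean norm.

## 2. Algorithm

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. To minimize $f$, the methods generate $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k>0$. Put
$$g_k=g(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k .$$
For $k\ge1$, the PRP and LS parameters are
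$$\beta_k=\frac{g_k^Ty_{k-1}}{D_k},\qquad D_k=\begin{cases}\|g_{k-1}\|^2&\text{for DPRP},\\ -g_{k-1}^Td_{k-1}&\text{for DLS},\end{cases}\tag{1}$$
and the corrected parameter is
$$\bar\beta_k=\max\Big\{0,\ \beta_k-t\,\frac{g_k^Td_{k-1}}{\|g_k\|^2}\,\beta_k^2\Big\}.\tag{2}$$
Given $0<\ell\le1\le u$, let $Q_k=\operatorname{diag}(q_k^1,\dots,q_k^n)$ have the safeguarded entries
$$q_k^i=\begin{cases}\max\{\min\{s_{k-1}^i/y_{k-1}^i,\ u\},\ \ell\}&\text{if }y_{k-1}^i\ne0,\\ 1&\text{otherwise}.\end{cases}\tag{3}$$

The scaling matrix $P_k$ is either $Q_k^{-1}$ for all $k$ or $Q_k$ for all $k$. Its diagonal entries lie in $[m,M]$, where $(m,M)=(1/u,1/\ell)$ or $(\ell,u)$, respectively. Throughout, we require
$$t>\frac1{4m},\qquad\text{and we set}\quad c:=m-\frac1{4t}\in(0,1).\tag{4}$$
For $P_k=Q_k^{-1}$, this is exactly the condition $t>u/4$ of [7].

> **Algorithm 1** (DPRP and DLS [7]).
>
> **Input:** $x_0\in\mathbb R^n$; $\ell,u,t$ as above; $\eta>0$; $tol\ge0$. Set $k=0$.
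>
> **Step 1.** Stop if $\|g_k\|\le tol$.
>
> **Step 2.** Take $d_0=-g_0$ and, for $k\ge1$,
> $$d_k=\begin{cases}-P_kg_k&\text{if }|g_k^Ty_{k-1}|\,\|d_{k-1}\|\ge\eta\|g_k\|\quad\text{(restart)},\\ -P_kg_k+\bar\beta_kd_{k-1}&\text{otherwise}.\end{cases}$$
>
> **Step 3.** Find $\alpha_k>0$ by a line search, put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and go to Step 1.

The next lemma replaces both Lemma 2.1 and Lemma 2.4 of [7].

**Lemma 2.1.** *For any steplengths, the directions of Algorithm 1 are well defined and satisfy*
$$g_k^Td_k\le-c\|g_k\|^2\qquad(k\ge0),\tag{5}$$
$$\|d_k\|\le(M+r_k+tr_k^2)\|g_k\|,\qquad r_k:=\frac{\eta}{c\|g_{k-1}\|^2}\qquad(k\ge1).\tag{6}$$

*Proof.* Inequality (5) holds for $k=0$. Assume it for $k-1$, so that $D_k\ge c\|g_{k-1}\|^2>0$ for both methods. Put $v=0$ if $d_k=-P_kg_k$, and $v=\beta_kd_{k-1}/\|g_k\|$ otherwise. Then (1), (2) and the restart test give
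$$d_k=-P_kg_k+\big(\|g_k\|-t\,g_k^Tv\big)v,\qquad \|v\|\le\frac{\eta}{D_k}\le r_k.\tag{7}$$
Taking norms gives (6). Taking the inner product with $g_k$ gives (5), because $(\|g_k\|-tz)z\le\|g_k\|^2/(4t)$ for every real $z$. □

**Remark 2.2.** For $P_k=Q_k$, condition (4) cannot be replaced by $t>u/4$. Consider DPRP with $n=1$, $\ell=\frac12$, $u=1$, $t=\frac13$, $\eta=25$, $tol<\frac12$ and $x_0=0$. Let $f$ be the monic polynomial of degree six with the values and derivatives in the table. Its level sets are bounded, and the algorithm can run as follows.

| $k$ | $x_k$ | $f(x_k)$ | $g_k$ | $Q_k$ | $\beta_k$ | $\bar\beta_k$ | $d_k$ | $\alpha_k$ |
|---|---|---|---|---|---|---|---|---|
| 0 | 0 | 0 | −4 | | | | 4 | 1/4 |
| 1 | 1 | −1 | 2 | 1/2 | 3/4 | 3/8 | 1/2 | 8 |
| 2 | 5 | 1 | 1/2 | 1/2 | −3/16 | 0 | −1/4 | 20 |
| 3 | 0 | 0 | −4 | 1 | 72 | 0 | 4 | 1/4 |

Here $d_1$ is an ascent direction. Nevertheless, every step satisfies the Wolfe inequalities (8)–(9) below with $\delta_1=\delta_2=\frac14$, and the run cycles forever through three nonstationary points.

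Of the two suppositions in [7], we keep only the following one.

**Supposition 2.3.** The set $\mathcal U=\{x:f(x)\le f(x_0)\}$ is bounded.

Then $\mathcal U$ is compact. Hence $f$ is bounded below, and $g$ is bounded and uniformly continuous on $\mathcal U$.

## 3. Convergence results

For $0<\delta_1\le\delta_2<1$, the Wolfe conditions are
$$f(x_{k+1})-f(x_k)\le\delta_1\alpha_kg_k^Td_k,\tag{8}$$
$$g_{k+1}^Td_k\ge\delta_2g_k^Td_k.\tag{9}$$
Such a step exists under Supposition 2.3: by (5), the function $f(x_k+\alpha d_k)-\delta_1\alpha g_k^Td_k$ attains its minimum over $\alpha\ge0$ at a positive $\alpha$, and this $\alpha$ satisfies both conditions.

**Theorem 3.1.** *Let $f$ be continuously differentiable, and let (4) and Supposition 2.3 hold. Every infinite run of Algorithm 1 with steps satisfying (8)–(9) has*
$$\lim_{k\to\infty}\min\{\|g_{k-1}\|,\|g_k\|\}=0.\tag{10}$$
*In particular, if $tol>0$, the algorithm reaches $\|g_k\|\le tol$ in finitely many iterations. If $tol=0$, it either stops at a stationary point or has $\liminf_{k\to\infty}\|g_k\|=0$.*

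*Proof.* By (5) and (8), the values $f(x_k)$ decrease. So the iterates stay in $\mathcal U$, and $f(x_k)$ converges. Suppose that, for some $\varepsilon>0$, the set
$$K=\{k\ge1:\ \|g_{k-1}\|\ge\varepsilon,\ \|g_k\|\ge\varepsilon\}$$
is infinite. By (6), $\{d_k\}_{k\in K}$ is bounded. For $k\in K$, inequalities (5), (8) and (9) give
$$\delta_1c\varepsilon^2\alpha_k\le f(x_k)-f(x_{k+1}),\qquad y_k^Td_k\ge(1-\delta_2)c\varepsilon^2 .$$
The first inequality forces $\alpha_k\to0$, and hence $s_k\to0$, along $K$. Uniform continuity of $g$ then gives $y_k^Td_k\to0$ along $K$, which contradicts the second. □

**Remark 3.2.** When $tol>0$, an infinite run has $\|g_k\|>tol$ for all $k$. The assertion of [7, Theorem 3.2], that every infinite run has $\|g_k\|\to0$, is then equivalent to the nonexistence of infinite runs. Theorem 3.1 proves exactly this. When $tol=0$, the argument in [7] does not give the full limit, since the constant in its bound $\|d_k\|\le\varpi\|g_k\|$ depends on a positive lower bound for $\|g_{k-1}\|$. Section 4 shows that no other argument can give it.

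**Corollary 3.3.** *Under the hypotheses of Theorem 3.1, an infinite run with $tol=0$ has $\|g_k\|\to0$ in each of the following cases:*

*(a) $s_k\to0$;*

*(b) $f$ is convex;*

*(c) the restart test in Step 2 is replaced by $|\beta_k|\,\|d_{k-1}\|\ge\eta\|g_k\|$.*

*Proof.* (a) Uniform continuity gives $y_k\to0$. Now combine (10) with
$$\|g_k\|\le\min\{\|g_{k-1}\|,\|g_k\|\}+\|y_{k-1}\|.\tag{11}$$

(b) By (10) and compactness, some cluster point is stationary, so $f(x_k)\to\min f$. Every cluster point is therefore a minimizer, and $g_k\to0$ by compactness.

(c) Now $\|v\|\le\eta$ in (7), so the whole sequence $\{d_k\}$ is bounded. The proof of Theorem 3.1 then applies to $K=\{k:\|g_k\|\ge\varepsilon\}$. □

The test in (c) is essentially the bounding test used in [6].

We next turn to the Armijo-type search of [7]. Fix $\gamma,\sigma>0$, $\rho\in(0,1)$ and a summable sequence $\tau_k\ge0$. The steplength $\alpha_k$ is the first of the numbers $\alpha=\gamma,\gamma\rho,\gamma\rho^2,\dots$ for which
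$$f(x_k+\alpha d_k)\le(1+\tau_k)f(x_k)-\sigma\alpha^2\|d_k\|^2.\tag{12}$$

**Theorem 3.4.** *Let $f$ be continuously differentiable and let (4) hold. Every infinite run of Algorithm 1 with the search (12) and with bounded iterates has $\|g_k\|\to0$.*

*Proof.* Let $F=\sup_k|f(x_k)|$. Summing (12) gives $\sigma\sum\|s_k\|^2\le2F+F\sum\tau_k$. Thus $s_k\to0$, and $y_k\to0$ because $g$ is uniformly continuous on bounded sets. By (11), it suffices to prove (10).

Suppose that the set $K$ in the proof of Theorem 3.1 is infinite. Along $K$, the directions are bounded by (6), and $\|d_k\|\ge c\varepsilon$ by (5), so $\alpha_k\to0$. For large $k\in K$, the trial step $\alpha_k/\rho$ was therefore rejected. Subtracting the accepted inequality from the rejected one gives
$$f(x_k+\alpha_kd_k/\rho)-f(x_k+\alpha_kd_k)>-\sigma(\rho^{-2}-1)\alpha_k^2\|d_k\|^2 .$$
By the mean value theorem, there is $\hat x_k$ with $\|\hat x_k-x_k\|\le\|s_k\|/\rho$ and
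$$g(\hat x_k)^Td_k>-\sigma(\rho^{-1}+1)\alpha_k\|d_k\|^2 .$$
Along $K$, both the right side and $(g(\hat x_k)-g_k)^Td_k$ tend to zero. This contradicts $g_k^Td_k\le-c\varepsilon^2$. □

The conclusion is stronger than the lower limit in [7, Theorem 3.3]. Boundedness of the iterates follows from Supposition 2.3 when all $\tau_k=0$. In general it is an additional hypothesis, since (12) allows the iterates to leave $\mathcal U$.

## 4. A counterexample for zero tolerance

In this section we show that (10) cannot be improved to $\|g_k\|\to0$. We prescribe the iterates first and fit a function to them afterwards, a strategy used by Powell [10] for the PRP method. For recent nonconvergence examples concerning other CG methods, in vector optimization, see [5].

**Theorem 4.1.** *Fix DPRP or DLS, either choice of $P_k$, and any admissible $\ell,u,t,\eta,\delta_1,\delta_2$. There exist $f\in C^\infty(\mathbb R^2)$ with bounded level sets, a constant $G>0$, and an infinite run of Algorithm 1 with $tol=0$ such that*
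$$\|g_{2j+1}\|=G\qquad\text{for all }j\ge0 .$$
*Every step of the run satisfies (8) and $|g_{k+1}^Td_k|\le\delta_2|g_k^Td_k|$, and hence (9).*

The gradient of such a function is Lipschitz on every ball, so both suppositions of [7] hold.

*Proof.* **Constants.** Put
$$\theta=\frac{\ell}{u}\min\{1-\delta_1,\delta_2\}\in(0,1),\qquad G=\sqrt{u\eta/\theta},\qquad a_j=1+\frac1{j+1},\qquad e_j=e_0\theta^j,$$
where $0<e_0<\min\{1/u,\ \eta/(uG)\}$.

Let $(p,\kappa)=(u,\ell)$ if $P_k=Q_k$, and $(p,\kappa)=(1/u,1/\ell)$ if $P_k=Q_k^{-1}$. Set $p_0=1$ and $p_j=p$ for $j\ge1$. Let $\lambda_j=p_j$ for DPRP and $\lambda_j=1$ for DLS. Thus $p_j,\lambda_j\in[1/u,u]$ and $\kappa\ge\ell$. Define
$$w_j=\frac{\kappa a_{j+1}e_j}{\lambda_j},\qquad b_j=\frac1G\sum_{i\ge j}w_i,\qquad h_j=Gb_j+a_je_j .$$
These three sequences are $O(\theta^j)$, and
$$a_{j+1}e_{j+1}=\frac{\theta\lambda_j}{\kappa}\,w_j\le\min\{1-\delta_1,\delta_2\}\,w_j.\tag{13}$$

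**The function.** Choose $\phi\in C^\infty(\mathbb R)$ supported in $[-1,1]$ and equal to $1$ near $0$. With $\omega_j=1/(2(j+2)^2)$, put
$$h(\xi)=\sum_{j\ge0}\big(h_j+e_j(\xi-a_j)\big)\,\phi\Big(\frac{\xi-a_j}{\omega_j}\Big).$$
Since $a_j-a_{j+1}>\omega_j+\omega_{j+1}$, the summands have disjoint supports, all contained in $(1,3)$. For each $N\ge0$, the $N$th derivative of the $j$th summand is uniformly $O(\theta^j(j+2)^{2N})$, which is summable in $j$. Hence $h\in C^\infty(\mathbb R)$, with $h(a_j)=h_j$ and $h'(a_j)=e_j$.

Choose $\psi\in C^\infty(\mathbb R)$ with $\psi(\xi)=0$ for $|\xi|\le3+b_0$ and $\psi(\xi)=\xi^2$ for large $|\xi|$. Define
$$f(\xi,\zeta)=G\zeta\phi(\xi)+h(\xi)+h(-\xi)+\psi(\xi)+\psi(\zeta).$$
This function is smooth and tends to $+\infty$ at infinity. At the points
$$x_{2j}=\big((-1)^ja_j,\ b_j\big),\qquad x_{2j+1}=(0,\ b_j),$$
its values and gradients are
$$f(x_{2j})=h_j,\qquad g_{2j}=\big((-1)^je_j,\ 0\big),\qquad f(x_{2j+1})=Gb_j,\qquad g_{2j+1}=(0,\ G).$$

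**The directions.** We show by induction that Algorithm 1 can visit these points, with
$$d_{2j}=-p_jg_{2j},\qquad d_{2j+1}=\Big((-1)^{j+1}\frac{\lambda_jG^2}{e_j},\ -\kappa G\Big).\tag{14}$$
The first formula holds for $j=0$. Assume it for some $j$. The step $\alpha_{2j}=a_j/(p_je_j)$ then leads from $x_{2j}$ to $x_{2j+1}$.

At $k=2j+1$ there is no restart, because
$$|g_k^Ty_{k-1}|\,\|d_{k-1}\|=G^2p_je_j<\eta G .$$
Since $g_k^Td_{k-1}=0$, we have $\bar\beta_k=\beta_k=\lambda_jG^2/(p_je_j^2)$. The second components of $s_{k-1}$ and $y_{k-1}$ are $0$ and $G$. So the second diagonal entry of $Q_k$ is $\ell$, and $P_kg_k=(0,\kappa G)$. This proves the second formula in (14). The step $\alpha_{2j+1}=a_{j+1}e_j/(\lambda_jG^2)$ gives
$$s_{2j+1}=\big((-1)^{j+1}a_{j+1},\ -w_j/G\big),$$
and so leads to $x_{2j+2}$.

At $k=2j+2$ there is a restart, because
$$|g_k^Ty_{k-1}|\,\|d_{k-1}\|\ge e_{j+1}^2\,\frac{\lambda_jG^2}{e_j}=\lambda_ju\eta\,e_{j+1}\ge\eta\|g_k\| .$$
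The ratio of the first components of $s_{k-1}$ and $y_{k-1}$ is $a_{j+1}/e_{j+1}>u$. So the first diagonal entry of $Q_k$ is $u$, and $d_{2j+2}=-p\,g_{2j+2}$. The induction is complete.

**The line search conditions.** For even steps,
$$f(x_{2j+1})-f(x_{2j})=-a_je_j=g_{2j}^Ts_{2j},\qquad g_{2j+1}^Ts_{2j}=0 .$$
For odd steps, $g_{2j+1}^Ts_{2j+1}=-w_j$, and (13) gives
$$f(x_{2j+2})-f(x_{2j+1})=-w_j+a_{j+1}e_{j+1}\le-\delta_1w_j,$$
$$0<g_{2j+2}^Ts_{2j+1}=a_{j+1}e_{j+1}\le\delta_2w_j .$$
Thus every step satisfies the required conditions, while $\|g_{2j+1}\|=G$ for all $j$. □

In this example $g_{2j}\to0$, as Theorem 3.1 requires, so the run stops for every positive tolerance. With zero tolerance, its odd iterates converge to the origin, which is not stationary.
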